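# AN AXIOMATIC CHARACTERIZATION OF THE VENDI AND CONDITIONAL-VENDI SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Conditional-Vendi score separates the diversity that a generative model contributes from the diversity already present in its prompts. Any diversity score of a kernel matrix can be split in the same way, which raises the question of why the Vendi score should be used. We prove that the split itself determines the score. Call a score *consistent* if it depends only on the empirical distribution, equals $n$ on $n$ completely dissimilar samples, and never credits the model with more diversity when information is added to the prompts. The order-1 Vendi score is the only consistent score that never exceeds the embedding dimension. It is also the only consistent score with its values on two-sample datasets. We assume neither continuity nor additivity, and we do not assume that the score is a function of eigenvalues. Without the dimension bound, every consistent score lies between $\mathrm{Vendi}$ and $\mathrm{Vendi}^{\kappa}$, and we determine the best exponent $\kappa$ from the score's values on pairs of nearly identical samples.

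## 1 INTRODUCTION

The outputs of a prompt-based generative model vary because the prompts differ, and because the model makes its own choices where a prompt is silent. Jalali et al. (2024) separate these two effects using the kernel matrix $K_X$ of the outputs and the kernel matrix $K_T$ of the prompts. With $D$ the Vendi score of Friedman & Dieng (2023) and $\odot$ the entrywise product, their decomposition reads

$$D(K_X)=\underbrace{\frac{D(K_X\odot K_T)}{D(K_T)}}_{\text{model-induced}}\times\underbrace{\frac{D(K_X)\,D(K_T)}{D(K_X\odot K_T)}}_{\text{prompt-induced}}. \tag{1}$$

The two factors are the Conditional-Vendi and Information-Vendi scores.

Identity (1) holds for every positive function $D$, and many diversity scores are in use. The identity therefore gives no reason to take eigenvalues, to take their entropy, or to prefer one Rényi order. A requirement comes from the interpretation: if the first factor measures what the prompts leave unexplained, then adding information to the prompts should never increase it.

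In this work, we show that this requirement determines $D$, given three elementary conditions. The score must ignore reordering and uniform repetition of the samples, count completely dissimilar samples correctly, and stay below the embedding dimension. The only solution is the order-1 Vendi score.

The standard characterizations of von Neumann entropy start from a function of a density matrix and assume unitary invariance, so that the unknown is a function of a probability vector. For a diversity score, this assumption is the main thing to be justified, since very different datasets can share a spectrum. Our unknown is an arbitrary function of all the pairwise similarities, and its dependence on eigenvalues is a conclusion.

The contributions of this work are:

- A uniqueness theorem for the Vendi score and its decomposition (Theorem 1).
- A proof that the Vendi score is the smallest consistent score, with an exact formula for the exponent by which any other consistent score can exceed it (Theorem 2).
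- A derivation of the averaging formula over prompt modes from the axioms alone (Proposition 1).
- A proof that no continuous consistent score is monotone in the individual similarities (Proposition 2).

## 2 RELATED WORK

**Kernel-based diversity scores**: Giraldo et al. (2014) defined matrix-based entropy and its conditional version through the Hadamard product. Bach (2022) developed kernel entropies using inequalities from quantum information. Friedman & Dieng (2023), Jalali et al. (2023) and Pasarkar & Dieng (2024) applied such entropies to diversity evaluation, and Jalali et al. (2024) introduced (1). These works choose a formula and establish its properties. We are not aware of an earlier converse. Bilmes et al. (2026) study submodularity of the log-Vendi score in the set of samples, which is different from the submodularity in the set of kernels used here.

**Axioms for diversity**: When similarity is ignored, the Hill numbers have an axiomatic characterization (Leinster, 2021), and Jost (2007) singled out order 1 by partitioning diversity among unequally weighted communities. For similarity-sensitive scores, Leinster & Cobbold (2012) and Mironov & Prokhorenkova (2025) give desirable properties that do not determine a unique score.

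**Characterizations of entropy**: The closest earlier results are those of Aczél et al. (1974) and Ochs (1975). They obtain combinations of Shannon or von Neumann entropy with Hartley entropy from symmetry, additivity and subadditivity. Parzygnat (2020) gives a functorial characterization of von Neumann entropy. Matsumoto (2010) and Wilming et al. (2017) characterize quantum relative entropy. All the quantum results take functions of density matrices as given, and their axioms include or immediately imply unitary invariance.

Our proofs borrow the method of types, the chain-rule argument of Han (1978), typical subspaces (Schumacher, 1995), and the packing idea of Hausladen et al. (1996). Coding arguments are usually combined with continuity estimates for a known functional. Here the estimates must be derived from the axioms.

## 3 PRELIMINARIES

### 3.1 ENTROPY-BASED DIVERSITY SCORES

Let $\mathcal K_n$ be the set of real positive semidefinite (PSD) $n\times n$ matrices with unit diagonal. These are the matrices $\mathrm{Gram}(x_1,\dots,x_n)$ of unit feature vectors, and the rank is the smallest dimension in which the vectors can be placed. We write $I_n$ for the identity and $J_n$ for the all-ones matrix. Logarithms are natural, and $h$ is the binary entropy function.

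If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $K/n$, set

$$H(K)=\sum_i\lambda_i\log\frac1{\lambda_i},\qquad \mathrm{Vendi}(K)=e^{H(K)}.$$

The nonzero $\lambda_i$ are also the nonzero eigenvalues of the covariance matrix $C=\frac1n\sum_i x_ix_i^\top$. Using the order-$\alpha$ Rényi entropy instead gives $\mathrm{Vendi}_\alpha$.

### 3.2 CONDITIONAL SCORES

A *score* is any function $D:\bigcup_n\mathcal K_n\to(0,\infty)$. For $K,L\in\mathcal K_n$, its conditional version is

$$D(K\mid L)=\frac{D(K\odot L)}{D(L)}.$$

The matrix $K\odot L$ is the Gram matrix of the tensor products of the two families of features. For Gaussian kernels, this amounts to concatenating the bandwidth-scaled embeddings.

## 4 AN AXIOMATIC APPROACH TO DIVERSITY DECOMPOSITION

**Definition 1.** A score $D$ is *consistent* if the following hold for all $n,m$ and all $K,L,M\in\mathcal K_n$.

- **(A1) Empirical invariance.** $D(PKP^\top)=D(K)$ for permutation matrices $P$, and $D(K\otimes J_m)=D(K)$.
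- **(A2) Effective number.** $D(I_n)=n$.
- **(A3) Prompt refinement.** $D(K\mid L\odot M)\le D(K\mid L)$.

Axiom (A1) says that reordering the samples, or repeating each of them $m$ times, changes nothing. In (A3) the outputs are fixed, and each prompt is supplemented by an additional description with kernel matrix $M$.

**Theorem 1.** *For a score $D$, the following are equivalent.*

1. *$D$ is consistent and $D(K)\le\operatorname{rank}K$ for every $K$.*
2. *$D$ is consistent and agrees with $\mathrm{Vendi}$ on $\mathcal K_2$.*
3. *$D=\mathrm{Vendi}$.*

*In that case the factors in (1) are the order-1 Conditional-Vendi and Information-Vendi scores.*

The proofs of all results are deferred to the Appendix.

The axioms are imposed on all normalized kernel matrices, so the theorem concerns formulas that can be used with any kernel. It leaves the choice of kernel and bandwidth to the user.

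## 5 INTERPRETATION AND BOUNDS FOR GENERAL CONSISTENT SCORES

We now drop the rank bound. Fix a consistent score $D$ and write $F=\log D$.

A *feature* is a random unit vector $X$ on a finite probability space with rational probabilities. After splitting atoms, the space is uniform on $n$ outcomes, and we let $F(X)$ be the value of $F$ on the resulting Gram matrix. By (A1), this depends only on the law of $X$. Write

$$F(X,Y)=F(X\otimes Y),\qquad F(X\mid Y)=F(X,Y)-F(Y).$$

A *label* is a discrete random variable $G$, identified with the feature $e_G$, where the vectors $e_g$ are orthonormal. Its Shannon entropy is $H(G)$.

**Proposition 1.** *Every consistent score has the following properties.*

*(a) $0\le F(X\mid Y)\le F(X)$ and $F(X,Y\mid Z)\le F(X\mid Z)+F(Y\mid Z)$. Also $0\le F\le\log n$ on $\mathcal K_n$.*

*(b) $F(G)=H(G)$ for every label $G$.*

*(c) $F(X,Y)=F(X)+F(Y)$ if $X$ and $Y$ are independent.*

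*(d) If $G$ is a label and $X^g$ has the law of $X$ given $G=g$, then*

$$F(X\mid G)=\sum_g \mathbb P(G=g)\,F(X^g).$$

*(e) If $X$ is a function of independent labels $V_1,\dots,V_m$, then $F(X)\le\sum_jF(X\mid V_{-j})$, where $V_{-j}$ omits $V_j$.*

*(f) Let $Z_1,\dots,Z_n$ be random unit vectors with finitely supported rational laws and any joint law. If the law of $Z$ is the average of their laws, then $\mathbb E\,F(\mathrm{Gram}(Z_1,\dots,Z_n))\le F(Z)$.*

Part (d) says that for perfectly separated prompt modes, the model-induced diversity is the weighted geometric mean of the diversities within the modes. Jalali et al. (2024) prove an approximate aggregation formula for their scores of order $\alpha\ge2$. Here aggregation follows from the axioms, and so does the choice of mean.

To compare $D$ with the Vendi score, define

$$R(d)=\sup\{F(K):\operatorname{rank}K\le d\},\qquad f(x)=F\begin{pmatrix}1&1-2x\\1-2x&1\end{pmatrix}\quad(0\le x\le1).$$

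The supremum runs over all sample sizes. For the Vendi score, $R(d)=\log d$ and $f=h$.

**Theorem 2.** *Every consistent score satisfies $D\ge\mathrm{Vendi}$. Let $\kappa\in[1,\infty]$ be the infimum of the numbers $c$ such that $D(K)\le\mathrm{Vendi}(K)^c$ for all $K$, with $\kappa=\infty$ if there is none. Then*

$$\kappa=\lim_{d\to\infty}\frac{R(d)}{\log d}=\limsup_{x\downarrow0}\frac{f(x)}{h(x)}.$$

Thus the sensitivity of a consistent score to one pair of near-duplicates fixes its growth exponent in the dimension, and also its worst-case deviation from the Vendi score over all datasets.

The Vendi score can decrease when similarities decrease (Jozsa & Schlienz, 2000; Mironov & Prokhorenkova, 2025). The next result shows that a consistent score can avoid this only by degenerating.

**Proposition 2.** *Let $D$ be consistent, and suppose that $D(K)\ge D(L)$ whenever $K,L\in\mathcal K_n$ satisfy $0\le K_{ij}\le L_{ij}$ for all $i,j$. Then $D(K)=n$ for every $K\in\mathcal K_n$ whose off-diagonal entries lie in $[0,1)$.*

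## 6 EXAMPLES

**Other consistent scores.** For a finitely supported probability vector $(w_k)_{k\ge1}$, let

$$F(K)=\sum_kw_k\,H(K^{\odot k}). \tag{2}$$

This defines a consistent score, since entrywise powers commute with Hadamard products. For a Gaussian kernel it combines the bandwidths $\sigma/\sqrt k$. Since $h(kx)/h(x)\to k$ as $x\to0$, its exponent is $\kappa=\sum_kkw_k$. So every finite $\kappa\ge1$ occurs, and the rank bound in Theorem 1 is needed.

**The first two axioms.** The score $\mathrm{Vendi}^{1/2}$ satisfies the rank bound and all axioms except (A2). The score equal to $\mathrm{Vendi}(K\odot K)$ on $\mathcal K_2$ and to $\mathrm{Vendi}(K)$ elsewhere fails only (A1).

**Other Rényi orders.** For $\alpha\ne1$, the score $\mathrm{Vendi}_\alpha$ satisfies (A1), (A2) and the rank bound, so it fails (A3). Its prompt-induced factor can even be smaller than 1. Take the 16 pairs $(0,j)$ and $(j,0)$ with $1\le j\le8$, and use equality kernels. The order-2 Information-Vendi score is $(32/9)^2/16=64/81$.

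**Weakening the third axiom.** It is not enough to require that both factors in (1) be at least 1, even together with the averaging formula (d). Consider

$$\log D_*(K)=\min_{S\succeq0,\ \operatorname{tr}S\le1}\ \frac1n\sum_i\log\frac1{x_i^\top Sx_i}.$$

Axiom (A1) is immediate, (A2) is the AM–GM inequality, and a normalized projection $S$ gives the rank bound. Partial traces and tensor products of feasible matrices give $1\le D_*(K\mid L)\le D_*(K)$. Optimizing the diagonal blocks of $S$ separately gives (d). However, two samples of similarity $1-2x$ with $0<x<\frac12$ have $D_*=1/(1-x)<e^{h(x)}$.

## 7 CONCLUSION

Among scores that count effective numbers and respect the embedding dimension, only the order-1 Vendi score gives a consistent decomposition into model-induced and prompt-induced diversity. Without the dimension bound it remains the smallest consistent score, and two-sample datasets determine the exponent by which another one can exceed it. We have not classified all consistent scores. It remains open whether those with $\kappa<\infty$ are exactly the mixtures (2), allowing infinite support with $\sum_kkw_k<\infty$.

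## REFERENCES

- J. Aczél, B. Forte, C. T. Ng. Why the Shannon and Hartley entropies are 'natural'. *Adv. Appl. Probab.*, 1974.
- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2022.
- J. Bilmes, G. Bhatt, A. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.
- D. Friedman, A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. *TMLR*, 2023.
- L. G. Sanchez Giraldo, M. Rao, J. C. Principe. Measures of entropy from data using infinitely divisible kernels. *IEEE Trans. Inf. Theory*, 2014.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.
- P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, W. Wootters. Classical information capacity of a quantum channel. *Phys. Rev. A*, 1996.
- M. Jalali, C. T. Li, F. Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. *NeurIPS*, 2023.
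- M. Jalali, A. Ospanov, A. Gohari, F. Farnia. An information-theoretic approach to diversity evaluation of prompt-based generative models. arXiv:2411.02817, 2024.
- L. Jost. Partitioning diversity into independent alpha and beta components. *Ecology*, 2007.
- R. Jozsa, J. Schlienz. Distinguishability of states and von Neumann entropy. *Phys. Rev. A*, 2000.
- T. Leinster. *Entropy and Diversity: The Axiomatic Approach*. Cambridge University Press, 2021.
- T. Leinster, C. Cobbold. Measuring diversity: The importance of species similarity. *Ecology*, 2012.
- E. H. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.
- K. Matsumoto. Reverse test and characterization of quantum relative entropy. arXiv:1010.1030, 2010.
- M. Mironov, L. Prokhorenkova. Measuring diversity: Axioms and challenges. *ICML*, 2025.
- W. Ochs. A new axiomatic characterization of the von Neumann entropy. *Rep. Math. Phys.*, 1975.
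- A. J. Parzygnat. A functorial characterization of von Neumann entropy. arXiv:2009.07125, 2020.
- A. Pasarkar, A. B. Dieng. Cousins of the Vendi score. *AISTATS*, 2024.
- B. Schumacher. Quantum coding. *Phys. Rev. A*, 1995.
- D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
- H. Wilming, R. Gallego, J. Eisert. Axiomatic characterization of the quantum relative entropy and free energy. *Entropy*, 2017.

# A PROOFS

Throughout, (a)–(f) refer to Proposition 1. Constant features have $F=0$ by (A1) and (A2). If $X$ is a function of a label $G$, then $(X,G)$ and $G$ have the same Gram matrix.

## A.1 PROOF OF PROPOSITION 1

**(a)** Let $W$ be the label of the outcome, uniform on $[n]$. Axiom (A3) gives $F(X)\ge F(X\mid Y)\ge F(X\mid Y,W)=0$. In particular $F(X)\le F(X,W)=\log n$. Also

$$F(X,Y\mid Z)=F(X\mid Y,Z)+F(Y\mid Z)\le F(X\mid Z)+F(Y\mid Z).$$

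**(b)** Write $G=g(W)$. For $N$ divisible by $n$, let $\mathbf W$ be uniform among the words in $[n]^N$ that use every letter equally often. Put $\mathbf G=(g(W_1),\dots,g(W_N))$. Both labels are uniform on their ranges, so (A2) and Stirling's formula give

$$F(\mathbf W)=N\log n+o(N),\qquad F(\mathbf G)=NH(G)+o(N).$$

Each $W_j$ is uniform. By (a) and (A3),

$$F(\mathbf G)\le NF(G),\qquad F(\mathbf W)-F(\mathbf G)=F(\mathbf W\mid\mathbf G)\le NF(W\mid G)=N(\log n-F(G)).$$

As $N\to\infty$, the first inequality gives $F(G)\ge H(G)$ and the second gives $F(G)\le H(G)$.

**(c)** Let $U,V$ be the labels of the values of $X,Y$. The quantity $F(X)+F(Y)-F(X,Y)$ is nonnegative and symmetric. By (A3) it cannot decrease when $Y$ is replaced by $(Y,V)$, that is, by $V$. The same holds for replacing $X$ by $U$. By (b), it is therefore at most $H(U)+H(V)-H(U,V)=0$.

**(d)** Put $p_g=\mathbb P(G=g)$ and take $N$ with every $Np_g$ an integer. Draw, all independently, copies $G_1,\dots,G_N$ of $G$ and copies $Y_{g,1},\dots,Y_{g,N}$ of each $X^g$. Let $N_g$ be the number of occurrences of $g$ in $\mathbf G=(G_j)$. Set $X_j=Y_{g,l}$ when $G_j$ is the $l$-th occurrence of $g$. The pairs $(X_j,G_j)$ are independent copies of $(X,G)$.

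With $\mathbf X=\bigotimes_jX_j$ and $\mathbf Y=\bigotimes_g\bigotimes_{l\le Np_g}Y_{g,l}$, part (c) gives

$$F(\mathbf X,\mathbf G)=NF(X,G),\qquad F(\mathbf Y,\mathbf G)=N\sum_gp_gF(X^g)+NH(G). \tag{3}$$

Let the label $Z$ list the values of the $Y_{g,l}$ with $\min(N_g,Np_g)<l\le\max(N_g,Np_g)$. Then $(\mathbf X,\mathbf G,Z)$ and $(\mathbf Y,\mathbf G,Z)$ have the same Gram matrix. Indeed, for two outcomes with the same $(\mathbf G,Z)$, both entries are the product of the inner products of the $Y_{g,l}$ with $l\le\min(N_g,Np_g)$. For other pairs of outcomes, both entries vanish.

If $X$ takes $s$ values, adjoining $Z$ increases each quantity in (3) by an amount between $0$ and

$$H(Z\mid\mathbf G)\le\log s\,\sum_g\mathbb E|N_g-Np_g|=O(\sqrt N).$$

So the two quantities differ by $O(\sqrt N)$. Divide by $N$ and let $N\to\infty$.

**(e)** With $V=(V_1,\dots,V_m)$, telescoping and (A3) give

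$$H(V)-F(X)=F(V\mid X)\ge\sum_jF(V_j\mid X,V_{-j})=\sum_j\big[H(V_j)-F(X\mid V_{-j})\big].$$

Now use $H(V)=\sum_jH(V_j)$.

**(f)** The expectation is linear in the joint law. The joint laws with the given marginals form a polytope with rational vertices, so we may assume that the joint law is rational. Let $G$ be the label of $(Z_1,\dots,Z_n)$, and let $W$ be independent and uniform on $[n]$. By (d) and (a), the expectation equals $F(Z_W\mid G)\le F(Z_W)=F(Z)$. □

## A.2 PROOF OF THEOREM 2: THE LOWER BOUND

We first bound $F$ on well-conditioned matrices.

**Lemma 1.** *Let $r\ge2$ be an integer. If $K\in\mathcal K_n$ and $K\succeq(1-\frac1r)I_n$, then $F(K)\ge(1-\frac1r)\log n$.*

*Proof.* Put $E=(1-\frac1r)I_n+\frac1rJ_n$. Let $V_1,\dots,V_r$ be independent and uniform on $\mathbb Z/n\mathbb Z$, and let

$$X=r^{-1/2}\bigoplus_{j=1}^re_{V_{-j}}.$$

Two distinct outcomes have inner product $1/r$ if they differ in exactly one coordinate, and $0$ otherwise. Given $G=\sum_jV_j$, the feature $X$ is therefore uniform on $n^{r-1}$ orthonormal vectors. Given $V_{-j}$, its Gram matrix is $E$. By (a), (d) and (e),

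$$(r-1)\log n=F(X\mid G)\le F(X)\le rF(E).$$

Finally, $K=E\odot L$ with $L=rK-(r-1)I_n\in\mathcal K_n$, so $F(K)\ge F(E)$. □

We use the Bourgain–Tzafriri restricted invertibility theorem in the form proved by Spielman & Srivastava (2012).

> *If $B$ is a nonzero PSD $N\times N$ matrix and $0<\varepsilon<1$, then $B$ has a principal submatrix of order at least $\lfloor\varepsilon^2\operatorname{tr}B/\|B\|\rfloor$ whose eigenvalues are all at least $(1-\varepsilon)^2\operatorname{tr}B/N$.*

The following notation is used here and in A.3. Fix $K=\mathrm{Gram}(x_1,\dots,x_n)$, with covariance matrix $C$ and entropy $H=H(K)$. For $w\in[n]^m$ put $x_w=x_{w_1}\otimes\dots\otimes x_{w_m}$. Let $X_m=x_{(W_1,\dots,W_m)}$ with independent uniform $W_j$. By (c), $F(X_m)=mF(K)$.

For $\eta>0$, let $\Pi$ project onto the eigenspaces of $C^{\otimes m}$ with eigenvalues in $[e^{-m(H+\eta)},e^{-m(H-\eta)}]$. Then

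$$\operatorname{rank}\Pi\le e^{m(H+\eta)},\qquad\|\Pi C^{\otimes m}\Pi\|\le e^{-m(H-\eta)},\qquad\mathbb E\|\Pi X_m\|^2\to1. \tag{4}$$

The last statement is the weak law of large numbers.

To prove $F(K)\ge H$, we may assume $0<\eta<H$. Fix $r\ge2$ and $0<\varepsilon<\frac12$ with $(1-\varepsilon)^3\ge1-\frac1r$. Call $w$ *good* if $\|\Pi x_w\|^2\ge1-\varepsilon$. By (4), for large $m$ all but $\varepsilon n^m$ words are good.

Let $S$ be any set of at least $\varepsilon n^m$ good words, and let $B=\mathrm{Gram}(\Pi x_w:w\in S)$. Then $\operatorname{tr}B\ge(1-\varepsilon)|S|$ and

$$\|B\|=\Big\|\sum_{w\in S}\Pi x_wx_w^\top\Pi\Big\|\le n^me^{-m(H-\eta)}.$$

Restricted invertibility gives a block of at least $s_m=\lfloor\varepsilon^3(1-\varepsilon)e^{m(H-\eta)}\rfloor$ words of $S$ on which

$$\mathrm{Gram}(x_w)\succeq\mathrm{Gram}(\Pi x_w)\succeq(1-\tfrac1r)I.$$

Remove such blocks until fewer than $\varepsilon n^m$ good words remain. The blocks cover a fraction at least $1-2\varepsilon$ of all words. Let $G$ indicate the block, with one extra value for the uncovered words. By (a), (d) and Lemma 1,

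$$mF(K)\ge F(X_m\mid G)\ge(1-2\varepsilon)(1-\tfrac1r)\log s_m.$$

Divide by $m$. Letting $m\to\infty$, then $\varepsilon,\eta\to0$, and then $r\to\infty$ gives $F(K)\ge H$. □

## A.3 PROOF OF THEOREM 2: THE UPPER BOUND FROM THE DIMENSION

Let $\kappa_0=\liminf_dR(d)/\log d$. We show that $\kappa\le\kappa_0$, and may assume $\kappa_0<\infty$. The first two lemmas establish continuity.

By (a), $f$ is nondecreasing on $[0,\frac12]$, so the right limit $f(0+)$ exists.

**Lemma 2.** *If $\kappa_0<\infty$, then $f(0+)=0$.*

*Proof.* Put $c=f(0+)$. We first claim that every positive definite $K\in\mathcal K_{2^a}$ has $F(K)\ge ca$. Let $P_x$ be the matrix defining $f(x)$. As $x\downarrow0$, the entrywise quotient of $K$ by $P_x^{\otimes a}$ tends to $K$, so it lies in $\mathcal K_{2^a}$ for small $x>0$. Hence $F(K)\ge F(P_x^{\otimes a})=af(x)\ge ca$.

Fix $r\ge1$. For independent $V_j$ uniform on $\{0,1\}^{a_j}$, define

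$$X=r^{-1/2}\bigoplus_{j=1}^re_{V_j},\qquad\psi(a_1,\dots,a_r)=F(X).$$

Conditioning on one bit of $V_j$ lowers $a_j$ by one. So $\psi$ is nondecreasing in each argument, by (a) and (d). For two bits $B,B'$ of $V_j$, the inequality $F(B\mid X,B')\le F(B\mid X)$ rearranges to

$$F(X)+F(X\mid B,B')\le F(X\mid B)+F(X\mid B').$$

So $\psi$ is also concave in each argument.

When only $a_j$ is nonzero, the Gram matrix is $\frac1rI+(1-\frac1r)J$, which is positive definite. The claim and monotonicity give $\psi\ge ca_j$ everywhere. A concave sequence bounded below by $a\mapsto ca$ has all its increments at least $c$. Thus every increment of $\psi$, in every argument, is at least $c$, and $\psi(a,\dots,a)\ge rca$.

The corresponding feature has dimension $r2^a$. Therefore $R(d)\ge rc\lfloor\log_2(d/r)\rfloor$ for $d\ge r$, and $\kappa_0\ge rc/\log2$. Since $r$ is arbitrary, $c=0$. □

**Lemma 3.** *If $f(0+)=0$, then $F$ is continuous on every $\mathcal K_n$.*

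*Proof.* Call $B$ a *sign mixture* if $B=\sum_sp(s)ss^\top$ for a probability vector $p$ on $\{\pm1\}^n$. We claim that for $A\in\mathcal K_n$, sign mixtures $B,B'$ and $0<\gamma\le\frac12$,

$$F((1-\gamma)A+\gamma B)\le F((1-\gamma)A+\gamma B')+4^nf(\gamma). \tag{5}$$

Write $A=\mathrm{Gram}(a_1,\dots,a_n)$, and let $p,p'$ represent $B,B'$. For each of the $4^n$ pairs $k=(s,s')$, put $\pi_k=p(s)p'(s')$, $b_i(k)=s_i$ and $b'_i(k)=s'_i$. Take a uniform $W\in[n]$ and uniform signs $\xi_k$, all independent, and set

$$Z=\sqrt{1-\gamma}\,a_W\oplus(\sqrt{\gamma\pi_k}\,\xi_k)_k.$$

The vector $(\xi_kb_W(k))_k$ is independent of $W$. Given this vector, $Z$ has Gram matrix $(1-\gamma)A+\gamma B$. So the left side of (5) is at most $F(Z)$.

The feature $Z$ is also a function of the independent labels $W$ and $\zeta_k=\xi_kb'_W(k)$. Varying only $W$ gives the Gram matrix $(1-\gamma)A+\gamma B'$. Varying only $\zeta_k$ gives two vectors with inner product $1-2\gamma\pi_k$. Now (d), (e) and $f(\gamma\pi_k)\le f(\gamma)$ prove (5).

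Both $I_n$ and $J_n$ are sign mixtures. So $E=(1-\gamma)J_n+\gamma I_n$ satisfies $F(E)\le4^nf(\gamma)$. Moreover, a symmetric $B$ with unit diagonal and $\sum_{i<j}|B_{ij}|\le1$ is a sign mixture, with

$$p(s)=2^{-n}\Big(1+\sum_{i<j}B_{ij}s_is_j\Big).$$

If $K,K'\in\mathcal K_n$ are close enough in terms of $n$ and $\gamma$, this applies to $B=I_n+\frac{1-\gamma}{\gamma}(K-K')$. Since $K\odot E=(1-\gamma)K'+\gamma B$ and $K'\odot E=(1-\gamma)K'+\gamma I_n$, we obtain

$$F(K)\le F(K\odot E)\le F(K'\odot E)+4^nf(\gamma)\le F(K')+2\cdot4^nf(\gamma).$$

Exchanging $K$ and $K'$ and taking $\gamma$ small proves continuity. □

The next lemma separates a feature into a low-dimensional part and a remainder.

**Lemma 4.** *Suppose that $F$ is continuous on every $\mathcal K_n$. For a feature $X$ and an orthogonal projection $\Pi$ of rank $d\ge1$,*

$$F(X)\le R(d+1)+F\big(\|\Pi X\|\oplus(I-\Pi)X\big).$$

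*Proof.* Let $X$ be uniform on the list $x_1,\dots,x_n$. Write $x_i=\alpha_ia_i+v_i$, where $\alpha_i=\|\Pi x_i\|$, $v_i=(I-\Pi)x_i$, and $a_i$ is a unit vector in the range of $\Pi$. Let $O$ be a Haar-random orthogonal map of this range. The vectors $\alpha_iOa_i+v_i$ have the same Gram matrix as the $x_i$, and each $Oa_i$ is uniform on the unit sphere of the range.

Approximate the uniform law on this sphere weakly by finitely supported rational laws $\nu$. We can couple vectors $A_i\sim\nu$ with $O$ so that $\mathbb E\|A_i-Oa_i\|\to0$ along the approximation. As $F$ is bounded and continuous on $\mathcal K_n$,

$$\mathbb E\,F\big(\mathrm{Gram}(\alpha_iA_i+v_i:i\le n)\big)\to F(X).$$

The average of the laws of these $n$ vectors is the law of $Z=\alpha_WA+v_W$, where $W$ is uniform and $A\sim\nu$ is independent of $W$. Let $U$ be the label of the value of $A$. By (f) and (e), the expectation above is at most

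$$F(Z)\le F(Z\mid W)+F(Z\mid U).$$

Given $W$, the feature $Z$ lies in a space of dimension at most $d+1$. Given $U$, its Gram matrix has entries $\alpha_i\alpha_j+\langle v_i,v_j\rangle$. Applying (d) to both terms finishes the proof. □

By Lemmas 2 and 3, we may apply Lemma 4 to $X_m$ and the projection in (4). Put

$$Y_m=\|\Pi X_m\|\oplus(I-\Pi)X_m,\qquad u=1\oplus0.$$

Then $\delta_m:=\mathbb E\|Y_m-u\|^2=2-2\,\mathbb E\|\Pi X_m\|\to0$.

The feature $Y_m$ has $n^m$ outcomes, but (e) reduces its analysis to matrices of the fixed size $n$. The function $F$ is bounded on $\mathcal K_n$, is continuous there, and vanishes at $J_n$. So for each $\tau>0$ there is a constant $c_\tau$ such that

$$F(\mathrm{Gram}(y_1,\dots,y_n))\le\tau+\frac{c_\tau}{n}\sum_i\|y_i-u\|^2$$

for all unit vectors $y_1,\dots,y_n,u$ in any dimension. Since $Y_m$ is a function of $W_1,\dots,W_m$, parts (d) and (e) give

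$$F(Y_m)\le\sum_{j=1}^mF(Y_m\mid W_{-j})\le m(\tau+c_\tau\delta_m).$$

Hence $F(Y_m)=o(m)$.

For large $d$, take $m=\lfloor\log(d-1)/(H+\eta)\rfloor$. Then $\operatorname{rank}\Pi+1\le d$, and Lemma 4 gives

$$mF(K)\le R(d)+o(m).$$

Let $d\to\infty$ along a sequence attaining $\kappa_0$, and then let $\eta\to0$. This yields $F(K)\le\kappa_0H(K)$, so $\kappa\le\kappa_0$. □

## A.4 PROOF OF THEOREM 2: FROM TWO SAMPLES TO ALL DIMENSIONS

Let $\kappa_2=\limsup_{x\downarrow0}f(x)/h(x)$. By definition $\kappa_2\le\kappa$. In view of A.3, it remains to prove that

$$\limsup_{d\to\infty}\frac{R(d)}{\log d}\le\kappa_2. \tag{6}$$

We generate the uniform law on a sphere from independent signs and apply (e). For a function $g$ of independent uniform signs, the influence of sign $l$ is

$$\iota_l(g)=\tfrac14\,\mathbb E\,(g-g^{(l)})^2,$$

where $g^{(l)}$ is $g$ with that sign flipped. Note that $\sqrt{\iota_l}$ is a seminorm and that $\iota_l(g)\le\mathbb Eg^2$.

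**Lemma 5.** *For every $\eta>0$, there is a function $g$ of countably many independent uniform signs that has exactly the law $N(0,1)$ and satisfies*

$$\sum_l\iota_l(g)\le1+\eta,\qquad\sum_l\sqrt{\iota_l(g)}<\infty.$$

*Proof.* Let $t\ge1$ be an integer, put $\delta=2^{-t}$, and choose $1-\delta<\sigma<\theta<1$. With independent signs $s_{k,l}$, let

$$Y=\sigma\sqrt{3/M}\,\sum_{k=1}^M\sum_{l\ge1}2^{-l}s_{k,l}.$$

The influences of $Y$ are its squared coefficients, which sum to $\sigma^2$. Each inner sum is uniform on $[-1,1]$, so the density $p_M$ of $Y$ is symmetric and unimodal. By Hoeffding's inequality, for $y>0$,

$$(1-\theta)\,y\,p_M(y)\le\mathbb P(Y>\theta y)\le e^{-\theta^2y^2/(2\sigma^2)}.$$

Let $\varphi$ be the standard normal density. Since $\theta>\sigma$, we have $p_M\le\varphi$ outside a compact interval that does not depend on $M$. On that interval, the local central limit theorem for bounded densities gives uniform convergence of $p_M(y)$ to $\varphi(y/\sigma)/\sigma\le\varphi(y)/\sigma$. Since $\sigma>1-\delta$, we can fix $M$ so that $(1-\delta)p_M\le\varphi$ everywhere.

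Thus $\varphi=(1-\delta)p_M+\delta q$ for a density $q$ whose fourth moment is at most $3/\delta$. Let $Q$ be the quantile function of $q$, evaluated at a uniform number in $[0,1]$ whose binary digits are given by new signs. Let $Q_T$ be $Q$ clipped to $[-T,T]$. Flipping digit $l$ moves the argument by $2^{-l}$, so monotonicity gives

$$\mathbb E|Q_T-Q_T^{(l)}|\le2\int_0^{1-2^{-l}}\big(Q_T(v+2^{-l})-Q_T(v)\big)\,dv\le4T2^{-l}.$$

Hence $\iota_l(Q_T)\le2T^22^{-l}$. Also $\iota_l(Q-Q_T)\le\mathbb EQ^4/T^2\le3/(\delta T^2)$. Choosing $T^2=2^{l/2}\delta^{-1/2}$ yields

$$\iota_l(Q)\le2\iota_l(Q_T)+2\iota_l(Q-Q_T)\le10\,\delta^{-1/2}2^{-l/2}.$$

Take $t$ further signs. Let $g=Q$ if they all equal $+1$, and $g=Y$ otherwise. Then $g$ has density $\varphi$, and its influences are bounded as follows.

- The signs of $Y$ contribute $(1-\delta)\sigma^2\le1$ in total.
- The digits of $Q$ contribute $\delta\sum_l\iota_l(Q)\le25\sqrt\delta$ in total.
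- Each of the last $t$ signs contributes $\frac\delta2\mathbb E(Y-Q)^2\le\delta+\sqrt{3\delta}\le3\sqrt\delta$.

The sum is at most $1+(25+3t)2^{-t/2}$, which is below $1+\eta$ for large $t$. The influences are dominated by finitely many geometric sequences, so their square roots are summable. □

To prove (6), assume $\kappa_2<\lambda<\infty$. Then $f(0+)=0$, so $F$ is continuous by Lemma 3. Since $h(x)\le x\log(e/x)$ and $f\le\log2$, there is $c_0\ge e$ with

$$f(x)\le\Psi(x):=\lambda x\log(c_0/x)\qquad(0\le x\le1).$$

The function $\Psi$ is concave and nondecreasing on $[0,1]$.

Take $g$ from Lemma 5 and write $\iota_l=\iota_l(g)$. Let $g_L$ be its conditional expectation given the first $L$ signs. Then $\iota_l(g_L)\le\iota_l$, and $g_L\to g$ in mean square. For $d\ge4$, let $\Gamma\in\mathbb R^d$ have independent coordinates distributed as $g_L$, generated from $dL$ signs. For $\tau>0$, put

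$$Z=\frac{\Gamma\oplus\tau}{\sqrt{\|\Gamma\|^2+\tau^2}}.$$

Flip sign $l$ of coordinate $j$. This changes $\Gamma_j$ to $\Gamma_j'$ and $Z$ to $Z'$, where $\langle Z,Z'\rangle=1-2x$ with $x=\frac14\|Z-Z'\|^2$. For nonzero vectors $y,y'$ we have

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|^2=\frac{\|y-y'\|^2-(\|y\|-\|y'\|)^2}{\|y\|\,\|y'\|}.$$

Consequently,

$$x\le\frac{(\Gamma_j-\Gamma_j')^2/4}{\tau^2+\sum_{k\ne j}\Gamma_k^2}.$$

The numerator and denominator are independent. As $L\to\infty$, the expected reciprocal of the denominator tends to $\mathbb E(\tau^2+\chi^2_{d-1})^{-1}<1/(d-3)$. So for large $L$ we have $\mathbb Ex\le\iota_l/(d-3)\le1$ for every $j$ and $l$. By (d), (e) and Jensen's inequality,

$$F(Z)\le b_d:=d\sum_l\Psi\Big(\frac{\iota_l}{d-3}\Big).$$

The bound $b_d$ does not depend on $L$ or $\tau$. Since $\sum_l\iota_l\log(1/\iota_l)\le\sum_l\sqrt{\iota_l}<\infty$, we have

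$$\frac{b_d}{\log d}\to\lambda\sum_l\iota_l\le\lambda(1+\eta).$$

Now let $K=\mathrm{Gram}(a_1,\dots,a_n)$ with unit vectors $a_i\in\mathbb R^d$. Let $O$ be Haar-random orthogonal, and let $\varrho>0$ be independent of $O$ with $\varrho^2\sim\chi_d^2$. Each $\varrho Oa_i$ is a standard Gaussian vector. We can therefore couple it with a copy of $\Gamma$ so that their distance tends to $0$ in mean square as $L\to\infty$. Applying (f) to the resulting $n$ copies of $Z$, and using boundedness and continuity of $F$ on $\mathcal K_n$, gives

$$\mathbb E\,F\Big(\frac{\varrho^2K+\tau^2J_n}{\varrho^2+\tau^2}\Big)\le b_d.$$

Letting $\tau\to0$ gives $F(K)\le b_d$. Thus $R(d)\le b_d$, and (6) follows on letting $\eta\downarrow0$ and $\lambda\downarrow\kappa_2$.

Altogether,

$$\kappa\le\liminf_d\frac{R(d)}{\log d}\le\limsup_d\frac{R(d)}{\log d}\le\kappa_2\le\kappa,$$

which completes the proof of Theorem 2. □

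## A.5 PROOF OF THEOREM 1

Under statement 1 we have $R(d)\le\log d$, and under statement 2 we have $f=h$. In either case Theorem 2 gives $\kappa=1$ and $D\ge\mathrm{Vendi}$, so $D=\mathrm{Vendi}$.

Conversely, the Vendi score satisfies (A1), (A2) and the rank bound by its definition. For (A3), let $K,L,M$ be the Gram matrices of unit vectors $x_i,y_i,z_i$. Consider the covariance matrix of the vectors $x_i\otimes y_i\otimes z_i$. Its partial traces are the covariance matrices of the corresponding smaller tensor products. Strong subadditivity of von Neumann entropy (Lieb & Ruskai, 1973) therefore gives

$$H(K\odot L\odot M)+H(L)\le H(K\odot L)+H(L\odot M),$$

which is (A3). □

## A.6 PROOF OF PROPOSITION 2

Suppose the off-diagonal entries of $K\in\mathcal K_n$ lie in $[0,c]$ with $c<1$, and define $X_m$ as in A.2. Fix $0<\delta<\frac12$ and an integer $r\ge2$.

A Hamming ball of radius $\delta m$ in $[n]^m$ contains at most $\Delta=e^{m(h(\delta)+\delta\log n)}$ words. Greedy coloring gives a label $G$ with at most $\Delta$ values such that distinct words with the same label differ in more than $\delta m$ positions.

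The off-diagonal entries of the Gram matrix of $(X_m,G)$ then lie in $[0,c^{\delta m}]$, and so in $[0,1/r]$ for large $m$. By Proposition 1, the monotonicity hypothesis and Lemma 1,

$$mF(K)+\log\Delta\ge F(X_m,G)\ge F\big((1-\tfrac1r)I_{n^m}+\tfrac1rJ_{n^m}\big)\ge(1-\tfrac1r)\,m\log n.$$

Divide by $m$, and let $\delta\to0$ and $r\to\infty$. This gives $F(K)\ge\log n$, and the reverse inequality is part of (a). □
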